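# Hyperscaling with a logarithmic correction for the ground state energy of random K-SAT, K ≥ 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random clauses of fixed length $K\ge3$ on $N$ variables are added one at a time, and we follow the minimum number of violated clauses. We prove that the delay produced by removing one clause has an exponential tail, down to probabilities of order $N^{-2}$. It follows that, for $1\le j\le N$, the minimum keeps the value $j$ during $O(\log(2N/j))$ additions on average. When $N/j$ is large, we prove a lower bound that differs from this by a factor $O((K-1)^{\log^*(N/j)})$, where $\log^*$ is the iterated logarithm. At the median of the finite-size satisfiability threshold, the mean ground state energy is therefore $\sqrt N\,(\log N)^{-1+o(1)}$. With the window centred at this median, the hyperscaling relation $\gamma=1-1/\nu$ of Biroli, Monasson and Weigt holds, and its logarithmic correction has exponent $-1$. The estimates are uniform up to small linear distances above the threshold. The iterated-logarithm gap between the two bounds remains open.

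## I. Introduction

A random $K$-SAT formula consists of $M$ independent clauses on $N$ Boolean variables. Each clause involves $K$ distinct variables, chosen uniformly and negated by fair coins. The ground state energy is the least number of clauses violated by an assignment, and we write $E_{GS}(M,N)$ for its mean.

Biroli, Monasson and Weigt [1, Sec. V.B] made two predictions for this quantity near the threshold $\alpha_c$. At $M/N=\alpha_c+\delta$, the energy per variable should behave as $\delta\,(\log 1/\delta)^{-\eta}$. Their variational calculation leaves $\eta$ undetermined: Gaussian trial fields give $1/2$ and exponential ones give $1$. At finite size, neglecting logarithms, they proposed
$$E_{GS}\simeq N^{\gamma}\,\mathcal E(N^{1/\nu}\delta),\qquad \gamma=1-1/\nu . \tag{1}$$
For $K=2$ this relation fails, since $\nu=3$ [2] while the energy is bounded in the window [3].

For $K\ge3$, much is now known at the scale $N$. The energy per variable has a limit $e(\alpha)$ [4]. Carenini proved that $\alpha_c$ exists [5]. Panchenko expressed $e(\alpha)$ by the Mézard–Parisi formula and showed that it is positive exactly above $\alpha_c$ [6]. Achlioptas and Vorobyev identified $\alpha_c$ with the survey propagation value [7, 8], extending the large-$K$ theorem of Ding, Sly and Sun [9]. The window is also understood: $\nu=2$, by Wilson's lower bound [10] and the variance bounds of OpenAI [11].

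These results do not determine $\gamma$, because the energy in the window is invisible at the scale $N$. The closest work is the deletion argument of Carenini [5] and OpenAI [12], presented for all $K\ge 3$ in [6, Sec. 5]. It bounds the tail of the delay caused by one prescribed deletion by $t^{-2(K-1)/K}$. This gives a bound $O(N^{1/p})$, for $1<p<2(K-1)/K$, on the mean number of clauses separating the first violation from the second. That bound exceeds the width of the window.

We replace it by $O(\log N)$, and show that this is sharp up to a factor growing more slowly than every fixed iterate of the logarithm. Corresponding estimates hold at all energies up to a small multiple of $N$. They give $\gamma=1/2$, the exponent of the logarithm missing from (1), and $\eta=1$.

Three ingredients are taken from [5, 6, 12]: comparing clauses of different lengths, removing a variable to create shorter clauses, and counting the members of an optimal deletion set. The main new step is a closed inequality for exponential moments. Our lower bound uses the usual sum-and-minimum recursion for zero-temperature effective fields [13, 14], on trees with rapidly growing degrees.

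Section II states the results and sets up the notation. Section III proves the exponential tail, and Section IV constructs the trees. Finite-size scaling is derived in Section V, and Section VI discusses what remains open. The trees are counted in the Appendix.

## II. The clause process

### A. Results

Fix $K\ge3$ and an infinite sequence of independent random clauses. For $j\ge1$, let $\tau_j$ be the least $M$ such that the first $M$ clauses have ground state energy $j$. Thus $\tau_1$ is the moment at which satisfiability is lost. The energy equals $j$ on a plateau of length
$$\Delta_j=\tau_{j+1}-\tau_j .$$

Let $\log^*\ell$ be the number of binary logarithms needed to bring $\ell$ down to at most $1$, and put
$$\Lambda(\ell)=(K-1)^{\log^*\ell}.$$
Other logarithms are natural. Positive constants $c,C$ depend only on $K$ and may change from line to line. Throughout, $N$ is sufficiently large in terms of $K$.

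**Theorem 1 (plateaus).** *Let $K\ge3$.*

*(a) For $1\le j\le N$ and $t>0$,*
$$\mathbb P(\Delta_j\ge t)\le \frac{CN}{j}\left(e^{-ct}+N^{-2}\right),\qquad \mathbb E\Delta_j\le C\log\frac{2N}{j},\qquad \operatorname{Var}\tau_j\le CN .$$

*(b) For each $\varepsilon>0$ there are $c_\varepsilon,\ell_\varepsilon>0$, depending only on $K$ and $\varepsilon$, such that for $\ell\ge\ell_\varepsilon$ and $1\le j\le Ne^{-\ell}$,*
$$\mathbb P\big(\Delta_j\ge c_\varepsilon\,\ell/\Lambda(\ell)\big)\ge1-\varepsilon .$$

In particular, $\Delta_j=(\log(N/j))^{1+o(1)}$ in probability whenever $j=o(N)$. A union bound in (a) also shows that, with probability $1-O(N^{-1}\log N)$, none of the first $N$ plateaus is longer than $C\log N$.

Let $M_c=M_c(N)$ be the least $M$ with $\mathbb P(\tau_1\le M)\ge1/2$.

**Theorem 2 (finite-size scaling).** *Let $K\ge3$. There is $c_0=c_0(K)>0$ such that the following holds. If $M\ge M_c$ and $z:=M-M_c+\sqrt N\le c_0N$, then, with $\ell=\log(N/z)$,*
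$$c\,\frac{z}{\ell}\ \le\ E_{GS}(M,N)\ \le\ C\,\Lambda(\ell)\,\frac{z}{\ell}.$$

### B. Lifetimes

We work in continuous time. All possible clauses arrive according to independent Poisson processes of equal rates, with total rate $\rho\in[1/2,1]$. We call this the *stream*. Let $H_u(\sigma)$ count the arrivals up to time $u$ that are violated by the assignment $\sigma$.

A *penalty* is a function of $\sigma$ with non-negative integer values. We identify a clause, or a single literal, with the indicator that it is false. A *short clause* has $K-1$ literals on distinct variables. We write $S_d$ for a sum of $d$ independent uniform short clauses, independent of the stream.

Fix a level $j\ge1$ and a horizon $U\le AN$, where $A=2^{K+4}$. The *lifetime* under a penalty $g$ is
$$T(g)=\min\Big\{U,\ \inf\{u\ge0:\ \min_\sigma(H_u+g)\ge j\}\Big\}.$$
It is non-increasing in $g$, and
$$T(\min(g,g'))=\max(T(g),T(g')). \tag{2}$$
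A difference $T(g)-T(g+g')$ plays the role of an effective field, measured in clauses rather than in energy.

### C. Standard facts

Let $\theta_j$ be the first time at which $\min H_u=j$, so that $T(0)=\min(\theta_j,U)$. For fixed $\sigma$, the variable $H_u(\sigma)$ is Poisson with mean $2^{-K}\rho u$. Markov's inequality for $2^{-H_u(\sigma)}$ and a union bound give
$$\mathbb P(\theta_j>u)\le2^{N+j-1}\exp(-2^{-K-1}\rho u). \tag{3}$$

Random 2-SAT is satisfiable with high probability at densities below one [15]. Keeping two literals of each clause therefore shows that $\theta_1>N/2$ with high probability. Hence, uniformly for $j\le N+1$ and $2^{K+3}N\le U\le AN$,
$$\mathbb P\big(N/2<T(0)<U\big)\to1. \tag{4}$$

For a Poisson process $\Pi$ of intensity $d\pi$, we use the Mecke formula and the Poincaré inequality [16]:
$$\mathbb E\sum_{\pi\in\Pi}f(\pi,\Pi-\pi)=\int\mathbb Ef(\pi,\Pi)\,d\pi,\qquad \operatorname{Var}f(\Pi)\le\int\mathbb E\big(f(\Pi+\pi)-f(\Pi)\big)^2d\pi .$$
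We also use the Efron–Stein inequality [17]. If $f$ is a function of independent variables and $f_i$ does not depend on the $i$-th of them, then $\operatorname{Var}f\le\sum_i\mathbb E(f-f_i)^2$.

## III. Exponential tail of the effective fields

### A. The moment bound

**Proposition 3.** *There is $\lambda=\lambda(K)\in(0,1]$ with the following property. Let $g$ be a fixed penalty depending on at most $w$ variables. Put $R=N^2$ if $w=0$ and $R=N/w$ if $1\le w\le N$, and let $\varphi(t)=\min(e^{\lambda t},R)$. Then, for all $j\ge1$ and $d\ge0$,*
$$\mathbb E\,\varphi\big(T(g)-T(g+S_d)\big)\le4^d .$$

The proof rests on a dichotomy. Once the backbone is large, the remaining lifetime has an exponential tail. While it is small, a short clause is much less likely to matter than a single literal. A literal can in turn be exchanged for a Poisson number of short clauses.

To close this loop we enlarge the family of quantities considered. For $K\le n\le N$, let $T^n$ be the lifetime of the part of the stream supported on $n$ given variables, with the same $j$ and $U$. Define
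$$Z(n,a,d)=\sup_g\ \mathbb E\,\varphi\big(T^n(g+S_a)-T^n(g+S_a+S'_d)\big).$$
Here $S_a$ and $S'_d$ are independent sums of short clauses on the $n$ variables, and $g$ ranges over penalties depending on at most $w$ of them. Set
$$\omega(n,a,d)=2^{N-n}\,2^a\,4^d,\qquad Z_*=\sup_{n,a,d}\frac{Z(n,a,d)}{\omega(n,a,d)}\le R .$$

It suffices to prove $Z_*\le1$, so suppose that $Z_*>1$. A ratio can exceed $1$ only if $d\ge1$ and $\omega<N^2$. Fix a triple with these two properties, and fix $g$. Both $N-n$ and $a+d$ are at most $2\log_2N$. In particular, the stream on $n$ variables has total rate at least $1/4$.

### B. Waiting for the backbone

Write $G=g+S_a$ and $S'_d=Q+S''$, where $Q$ is one short clause. Put
$$T=T^n(G)\ \ge\ T'=T^n(G+Q)\ \ge\ T''=T^n(G+Q+S'').$$

For $u<T$ we define a set of literals $B_u$. If $\min(H_u+G)<j-1$, it is empty. Otherwise it consists of the literals that are false in every minimizer. The set of minimizers can only shrink while the minimum equals $j-1$, so $B_u$ increases on $[0,T)$.

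Let $\beta\in(0,1)$ be a constant, chosen below. Let $\kappa$ be the first time $u<T$ with $|B_u|\ge\beta n$, and put $\kappa=T$ if there is none. With $G,Q,S''$ revealed at time zero, $\zeta=\max(\kappa,T')$ is a stopping time, and $T''\le\zeta\le T$.

If $\zeta<T$, then $|B_\zeta|\ge\beta n$. Any later clause made of literals from $B_\zeta$ brings the minimum to at least $j$. Such clauses arrive at rate at least
$$\frac14\,\frac{\binom{\lceil\beta n\rceil}{K}}{2^K\binom nK}\ \ge\ r:=\frac14\Big(\frac\beta4\Big)^K .$$
Take $\lambda=r/5$. Given the past at time $\zeta$, the mean of $e^{\lambda(T-\zeta)}$ is then at most $5/4$. Since $\varphi(s+t)\le\varphi(s)e^{\lambda t}$ for $t\ge0$,
$$\mathbb E\varphi(T-T'')\le\frac54\,\mathbb E\varphi(\zeta-T'')\le\frac54\Big(\mathbb E\varphi(T'-T'')+\mathbb E\big[\mathbf 1_{T'<\kappa}\,\varphi(T-T'')\big]\Big). \tag{5}$$
The first term in parentheses is at most $Z(n,a+1,d-1)\le Z_*\omega/2$.

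Consider the second term. On $\{T'<\kappa\}$ we have
$$\min(H_{T'}+G)<j\le\min(H_{T'}+G+Q).$$
So the first minimum equals $j-1$, and all its minimizers violate $Q$. Every literal of $Q$ therefore belongs to $B=\bigcup_{u<\kappa}B_u$. This set has fewer than $\beta n$ elements and is determined by the stream and $G$.

Let $l,l'$ be the first two literals of $Q$ in a random order. This is where $K\ge3$ is needed. Since $Q\le l$ as penalties, $T''\ge T^n(G+l+S'')$. Given the stream, $G$, $S''$ and $l$, the literal $l'$ is uniform among $2(n-1)$ possibilities, so it lies in $B$ with probability at most $\beta$. The second term in (5) is thus at most $\beta Y$, where
$$Y=\mathbb E\,\varphi\big(T^n(G)-T^n(G+l+S'')\big).$$

### C. Removing a variable

We show that
$$Y\le C_1Z_*\omega, \tag{6}$$
where $C_1\ge1$ depends only on $K$, and in particular not on $\beta$ or $\lambda$.

Let $x$ be the variable of $l$, and let $I$ be a set of at most $w$ variables that determines $g$. Call the $a+d-1$ short clauses of $S_a+S''$ the *extra* clauses. There are three cases.

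*Case 1: $x\notin I$ and no extra clause contains $x$.* Discarding the arrivals that contain $x$ gives $T^n(G)\le T^{n-1}(G)$.

In the other direction, make $l$ true. The arrivals containing $l$ are then satisfied, and those containing $\bar l$ become short clauses. Let $S'''$ be the sum of these short clauses up to time $U$. Imposing them from time zero gives
$$T^n(G+l+S'')\ge T^{n-1}(G+S''+S''').$$
Their number $P$ is Poisson with mean at most $KA/2$.

Conditionally on $l$ and on this case, the extra clauses and the clauses of $S'''$ are independent and uniform on the other $n-1$ variables. They are also independent of the stream on those variables. The conditional mean of the integrand of $Y$ is therefore at most
$$\mathbb EZ(n-1,a,d-1+P)\le Z_*\omega\,\mathbb E4^P\le e^{3KA}Z_*\omega .$$

*Case 2: exactly one extra clause contains $x$, with no further coincidence.* Choose at random another literal $l_1$ of that clause, and let $y$ be its variable. We require that $x,y\notin I$, that no other extra clause contains $y$, and that no arrival up to time $U$ contains both $x$ and $y$.

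Repeat the argument of Case 1, removing both variables and making both $l$ and $l_1$ true. The exceptional extra clause is discarded in the upper bound and satisfied in the lower bound. Condition on $l$, $l_1$, the exceptional clause, its index, and the requirements above. The remaining extra clauses are then independent and uniform on $n-2$ variables. So are the new short clauses, whose number $P$ is Poisson with mean at most $KA$. For some $a'\le a$ and $d'\le d-1$, the conditional mean is at most
$$\mathbb EZ(n-2,a',d'+P)\le e^{3KA}Z_*\omega .$$

*Case 3: all other outcomes.* Put $q=a+d$. The probability that $x$ or $y$ lies in $I$ is $O(w/N)$. Two extra clauses contain $x$ with probability $O(q^2/N^2)$. Exactly one does so with probability $O(q/N)$, and one of the last two requirements of Case 2 then fails with conditional probability $O(q/N)$. Since $\varphi\le R$, this case contributes at most
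$$CR\Big(\frac wN+\frac{q^2}{N^2}\Big)\le C(1+q^2)\le C\omega .$$

Together with $Z_*>1$, the three cases prove (6).

Now choose $\beta=1/(10C_1)$. Inequality (5) gives
$$Z(n,a,d)\le\frac54\Big(\frac12+\frac1{10}\Big)Z_*\omega=\frac34Z_*\omega .$$
Hence $Z_*\le\max(1,3Z_*/4)$, a contradiction. Proposition 3 is proved. ∎

We record two consequences. First, with $X_d=T(0)-T(S_d)$,
$$\mathbb P(X_d\ge t)\le4^d\big(e^{-\lambda t}+N^{-2}\big). \tag{7}$$
Second, suppose that $g$ depends on at most $\sqrt N$ variables and that $0\le D\le\frac12\log N$. Then $e^{\lambda D}\le R$, and integrating the exponential tail gives
$$\mathbb E\big[\min\big(T(g)-T(g+S_d),\,D\big)^2\big]\le Cd^2. \tag{8}$$

### D. Proof of Theorem 1(a)

Take $\rho=1$ and $U=2^{K+3}N$, and write $T_j=\min(\theta_j,U)$. By (3), for $j\le N+1$, both $\mathbb P(\theta_j>U)$ and $\mathbb E(\theta_j-T_j)^2$ are $O(e^{-2N})$.

Inserting a random clause at any time decreases $T_j$ by no more than inserting a shortened copy at time zero. The decrease is thus stochastically dominated by $X_1$. By the Mecke formula and (7), for $t>0$,
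$$\mathbb E\,\#\{\text{arrivals whose removal increases }T_j\text{ by at least }t\}\le4U\big(e^{-\lambda t}+N^{-2}\big). \tag{9}$$

Suppose that $T_{j+1}-T_j\ge t$. Some assignment violates exactly $j$ of the arrivals strictly before $T_{j+1}$. Removing any one of these $j$ arrivals raises the lifetime at level $j$ to at least $T_{j+1}$. The count in (9) is then at least $j$, so
$$\mathbb P(T_{j+1}-T_j\ge t)\le\frac{4U}{j}\big(e^{-\lambda t}+N^{-2}\big). \tag{10}$$

Given the ordered sequence of clauses, $\theta_{j+1}-\theta_j$ is a sum of $\Delta_j$ independent exponential variables of mean one. By the Paley–Zygmund inequality, it is at least $\Delta_j/2$ with probability at least $1/8$. So (10) gives the tail bound for $\Delta_j$.

Also $\mathbb E\Delta_j=\mathbb E(\theta_{j+1}-\theta_j)$. Integrating the minimum of $1$ and (10) over $[0,U]$ gives the bound on the mean.

Finally, $X_1\le U$ and (7) imply $\mathbb EX_1^2\le C$. The Poincaré inequality gives $\operatorname{Var}T_j\le CU$. Since $\tau_j$ is the conditional mean of $\theta_j$ given the sequence of clauses, $\operatorname{Var}\tau_j\le\operatorname{Var}\theta_j\le CN$. For $j=1$ this recovers the variance bound of [11]. ∎

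## IV. Clauses carrying large fields

We now find clauses whose removal produces a long delay. A variable of degree $d$ can carry a field of order $d$, but such variables have frequency $e^{-\Theta(d\log d)}$. Trees with several levels produce comparable fields more often.

In Sections IV.A and IV.B we assume $j\le N$ and $2^{K+3}N\le U\le AN$, and allow any $\rho\in[1/2,1]$.

### A. Sums of short clauses

**Lemma 4.** *For each $\varepsilon\in(0,1)$ there are $b\in(0,1)$ and $D_0$, depending only on $K$ and $\varepsilon$, such that $\mathbb P(X_D\ge bD)\ge1-\varepsilon$ for all integers $D_0\le D\le\frac12\log N$.*

*Proof.* Put $\vartheta=\varepsilon\lambda/28$. Choose an integer $m\ge2$ with $(1-\vartheta)^m\le\varepsilon/4$, and set $b=1/(4m)$, $t=bD$ and $T=T(0)$.

A *batch* $Q$ is a sum of independent random $K$-clauses, whose number is Poisson with mean $2\rho t$. For a batch independent of the stream, let
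$$p_u=\mathbb P\big(\min(H_u+Q)\ge j\mid\text{stream}\big).$$
This is non-decreasing in $u$. The arrivals in $(u,u+2t]$ also form a batch, so $p_u$ equals the probability of $\theta_j\le u+2t$ given the past at time $u$.

Let $\mathcal B$ be the event that $2t\le T<U$ and $p_{T-t}<\vartheta$. On $\mathcal B$, every $u\in[T-2t,T-t]$ satisfies $u<T$, $p_u<\vartheta$ and $\theta_j\le u+2t$. Therefore
$$t\,\mathbb P(\mathcal B)\le\mathbb E\int_0^Tp_u\mathbf 1_{p_u<\vartheta}\,du\le\frac{7\vartheta t}{\lambda}+\mathbb E\int_0^{(T-7t/\lambda)_+}p_u\,du .$$
The last term equals $\mathbb E\,(T(0)-T(Q)-7t/\lambda)_+$. Shortening the clauses of $Q$ and averaging (7) over their number gives
$$\mathbb P\big(T(0)-T(Q)\ge u\big)\le e^{6t}\big(e^{-\lambda u}+N^{-2}\big).$$
Since $e^{6t}\le\sqrt N$, that term is at most $\lambda^{-1}e^{-t}+AN^{-1/2}\le C$. Thus $\mathbb P(\mathcal B)\le\varepsilon/4+C/t$.

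If $p_{T-t}\ge\vartheta$, then among $m$ independent batches at least one satisfies $T(Q)\le T-t$, with conditional probability at least $1-\varepsilon/4$. The total number of clauses in these batches is Poisson with mean at most $D/2$. It exceeds $D$ with probability at most $2/D$. When it does not, the sum of the batches is at most $S_D$ under the natural coupling.

Using (4), we obtain $\mathbb P(X_D<t)\le\varepsilon/2+o(1)$ as $D\to\infty$. ∎

### B. Sums and minima

Fix integers $d_1,\dots,d_h\ge2$. Put $D_0=1$, $D_r=d_1\cdots d_r$ and $D=D_h$. Define random penalties recursively:

- $W_0$ is a random short clause.
- $F_r$ is the sum of $d_r$ independent copies of $W_{r-1}$.
- $W_r$ is the minimum of $K-1$ independent copies of $F_r$ if $r<h$, and of $K$ such copies if $r=h$.

The number of short clauses used in $W_h$ is
$$s=K(K-1)^{h-1}D. \tag{11}$$
Keeping only the first argument of every minimum gives a coupling in which $W_r\le S_{D_r}$. The next lemma shows that little is lost in this inequality when the degrees are large.

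**Lemma 5.** *Let $s\le\frac12\log N$ and $\Phi(g)=\min(T(0)-T(g),D)$. In the above coupling, $\Phi(W_h)\le\Phi(S_D)$ and*
$$\mathbb E\big[\Phi(S_D)-\Phi(W_h)\big]\le C_2D\sum_{r=1}^hd_r^{-1/2},$$
*where $C_2$ depends only on $K$.*

*Proof.* The first claim is monotonicity. For the second, fix a penalty $g$ on at most $Ks$ variables. By (2), $\Phi(g+W_r)$ is the minimum of at most $K$ copies of $\Phi(g+F_r)$. Given the stream, these copies are independent and identically distributed.

Apply the Efron–Stein inequality, conditionally on the stream, to the $d_r$ summands of $F_r$. Omitting one summand leaves a penalty $g'$ on at most $2Ks\le\sqrt N$ variables. It lowers $\Phi$ by at most
$$\min\big(T(g')-T(g'+S_{D_{r-1}}),\,D\big),$$
where $g'$, $S_{D_{r-1}}$ and the stream are independent. By (8), the conditional variance of $\Phi(g+F_r)$ has mean at most $Cd_rD_{r-1}^2$.

The common mean of the copies exceeds their minimum by at most the sum of their absolute deviations. Hence
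$$\mathbb E\Phi(g+F_r)-\mathbb E\Phi(g+W_r)\le C_2\sqrt{d_r}\,D_{r-1}=C_2D_r\,d_r^{-1/2}. \tag{12}$$

Now take a sum of $D/D_r$ independent copies of $W_r$, and replace them one at a time by copies of $F_r$. The result is a sum of $D/D_{r-1}$ independent copies of $W_{r-1}$. By (12), applied conditionally on the other summands, the mean of $\Phi$ increases by at most $C_2Dd_r^{-1/2}$ in total. Doing this for $r=h,\dots,1$ transforms $W_h$ into $S_D$. ∎

### C. Trees in the formula

From now on $\rho=1$, $U=2^{K+3}N$ and $h\ge2$. Consider the following tree on distinct variables.

- The *root* clause consists of $K$ positive literals. Their variables have level $h$.
- Each variable $x$ of level $r\ge2$ has $d_r$ child clauses $\bar x\vee y_1\vee\dots\vee y_{K-1}$. The $y_i$ are new variables of level $r-1$.

A *frame* is a set of clauses of this shape on our $N$ variables. It is *realized* if the arrivals up to time $U$ that contain any of its variables are exactly the following, and all occur before time $N/2$:

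- one copy of each clause of the frame;
- for each variable $x$ of level $1$, exactly $d_1$ *leaf* clauses, each consisting of $\bar x$ and a short clause on variables outside the frame.

Let $\mathcal N$ be the number of realized frames. The next lemma is proved in the Appendix.

**Lemma 6.** *Suppose that $s\le\log N$ and that $\log d_r\le d_{r-1}$ for $2\le r\le h$. Then a frame has at most $s$ variables, distinct realized frames have no variable in common, and*
$$\mathbb E\mathcal N\ge Ne^{-C_*s},\qquad\operatorname{Var}\mathcal N\le Cs\,\mathbb E\mathcal N,$$
*where $C_*\ge2$ depends only on $K$ and $d_1$.*

### D. Proof of Theorem 1(b)

*Choice of the degrees.* Fix $\varepsilon\in(0,1)$ and take $b$ from Lemma 4. Choose an integer $d_*\ge4$ so large that
$$3C_2d_*^{-1/2}\le\varepsilon b/2,\qquad\log(Kd_*)\le(1-\log2)\,d_* .$$
Let $C_*$ be the constant of Lemma 6 for $d_1=d_*$, and put $s_0=\ell/(2C_*)$.

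Define $t_1=d_*$ and $t_{r+1}=2^{t_r}$. Let $h$ be the largest integer for which the degrees $(t_1,\dots,t_{h-1},d_*)$ give $s\le s_0$ in (11). For large $\ell$ we have $h\ge2$. Set $d_r=t_r$ for $r<h$, and take $d_h$ as large as possible subject to $s\le s_0$. Then
$$s_0/2\le s\le s_0,\qquad d_*\le d_h<(K-1)t_hd_* ,$$
where the last inequality follows from the maximality of $h$.

Our choice of $d_*$ gives $\log d_r\le d_{r-1}$ for all $r\ge2$. Since $t_{r+1}\ge4t_r$, we also have $\sum_rd_r^{-1/2}\le3d_*^{-1/2}$. Moreover $s\le\frac14\log N$. Finally, $t_{h-1}\le\ell$ implies $h-1\le\log^*\ell$, so
$$D\ge\frac{\ell}{4KC_*\Lambda(\ell)}. \tag{13}$$
In particular $D\to\infty$ as $\ell\to\infty$.

*Most realized frames carry a large field.* For a realized frame, let $T^\circ$ be the lifetime at level $j$ of the stream on the variables outside the frame. Let $W$ be the penalty built from the short clauses at its leaves, by taking sums at variables and minima at clauses. Call the frame *good* if
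$$T^\circ(0)-T^\circ(W)\ge bD/2 .$$

Condition on a given frame being realized. The outside stream keeps its law. It has $n\ge N-s$ variables and total rate in $[1/2,1]$, and $2^{K+3}n\le U\le An$. The penalty $W$ is independent of it and has the law of $W_h$.

Lemmas 4 and 5 therefore apply with $n$ in place of $N$. With Markov's inequality, they show that the frame fails to be good with conditional probability at most $2\varepsilon$. So the number of realized frames that are not good exceeds $\mathbb E\mathcal N/4$ with probability at most $8\varepsilon$.

By Lemma 6, $\mathbb E\mathcal N\ge Ne^{-\ell/2}\ge je^{\ell/2}$, and
$$\mathbb P(\mathcal N<\mathbb E\mathcal N/2)\le C\ell e^{-\ell/2}.$$
Together with (4), this shows that for large $\ell$, with probability at least $1-10\varepsilon$, there are more than $Kj$ good frames and $T_j>N/2$.

*Good frames force a long plateau.* On this event, choose an assignment $\sigma$ that violates at most $j-1$ of the arrivals strictly before $T_j$. Each arrival meets at most $K$ realized frames. Hence $\sigma$ satisfies all the clauses of some good frame, including its leaves.

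By induction on the level, the sum attached to any true variable of this frame vanishes at $\sigma$. The root contains a true variable, so $W(\sigma)=0$. It follows that $T^\circ(W)\ge T_j$.

Conversely, any assignment of the outside variables can be extended by making all the variables of the frame false. Among the arrivals that meet the frame, this violates only the root. Hence $T_{j+1}\ge T^\circ(0)$. Combining the two inequalities,
$$\theta_{j+1}-\theta_j\ge T_{j+1}-T_j\ge T^\circ(0)-T^\circ(W)\ge bD/2 .$$

Given the sequence of clauses, the left side has mean $\Delta_j$. By Markov's inequality, the probability that it is at least $bD/2$ while $\Delta_j<\varepsilon bD/2$ is at most $\varepsilon$. Thus
$$\mathbb P(\Delta_j\ge\varepsilon bD/2)\ge1-11\varepsilon .$$
Inserting (13) and renaming $\varepsilon$ completes the proof. ∎

## V. Critical behavior and exponents

### A. Proof of Theorem 2

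We start from the identity $E_{GS}(M,N)=\sum_{j\ge1}\mathbb P(\tau_j\le M)$.

*Lower bound.* Wilson [10] proved that the probability of satisfiability needs at least $c\sqrt N$ additional clauses to fall from $3/4$ to $1/2$. Hence, for some constant $c_1>0$,
$$\mathbb P(\tau_1\le M-c_1z)\ge1/4 .$$
Let $j=\lceil az/\ell\rceil$, where $a\in(0,1)$ is a constant. Theorem 1(a) gives
$$\mathbb E(\tau_j-\tau_1)\le Cj\log(6N/j)\le Ca\big(2+\log(6/a)\big)z .$$
For small $a$ this is at most $c_1z/8$. Markov's inequality then gives $\mathbb P(\tau_j\le M)\ge1/8$, so $E_{GS}\ge j/8$.

*Upper bound.* Let $J=\lfloor z\rfloor$. Theorem 1(b) with $\varepsilon=1/2$ gives
$$\mathbb E\Delta_j\ge L:=c\,\ell/\Lambda(\ell)\qquad(1\le j\le J).$$
The variance bound gives $|\mathbb E\tau_1-M_c|\le C\sqrt N$. Thus, for some constant $C_3\ge1$,
$$\mathbb E\tau_j-M\ge(j-1)L-C_3z\qquad(j\le J).$$

Put $j_0=\lceil2C_3z/L\rceil+1$. If $c_0$ is small, then $L$ is large and $j_0\le J$. Chebyshev's inequality gives
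$$\sum_{j\le J}\mathbb P(\tau_j\le M)\le j_0+\sum_{j>j_0}\frac{CN}{(j-1)^2L^2}\le\frac{Cz}{L}+\frac{CN}{zL}.$$
For the remaining terms, $\tau_{J+i}\ge\tau_J+i$ implies
$$\sum_{j>J}\mathbb P(\tau_j\le M)\le\mathbb E(M-\tau_J)_+\le\frac{\operatorname{Var}\tau_J}{\mathbb E\tau_J-M}\le\frac{CN}{zL}.$$
Since $N\le z^2$, the total is at most $Cz/L$. ∎

### B. The exponents

**Corollary 7.** *Let $K\ge3$. For every fixed $y\ge0$,*
$$E_{GS}\big(M_c+\lfloor y\sqrt N\rfloor,\,N\big)=\frac{\sqrt N}{(\log N)^{1+o(1)}}. \tag{14}$$
*For all sufficiently small $\delta>0$,*
$$\frac{c\,\delta}{\log(1/\delta)}\ \le\ e(\alpha_c+\delta)\ \le\ (K-1)^{\log^*(1/\delta)}\,\frac{C\,\delta}{\log(1/\delta)}. \tag{15}$$

*Proof.* For (14), apply Theorem 2 with $\ell=\frac12\log N+O(1)$, and use $\Lambda(\ell)=\ell^{o(1)}$.

For (15), take $M=\lfloor(\alpha_c+\delta)N\rfloor$. The existence of the threshold [5] gives $M_c/N\to\alpha_c$, so $z/N\to\delta$. Also $E_{GS}/N\to e(\alpha_c+\delta)$ by [4]. Allowing repeated variables within a clause, as some references do, affects only $O(1)$ clauses on average. ∎

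Equation (14) gives $\gamma=1/2=1-1/\nu$. It also shows that the logarithm cannot be left out of (1): under any pure power normalization, the left side of (14) tends to zero or to infinity. Equation (15) gives $\eta=1$, the value obtained in [1] from exponential trial fields.

## VI. Discussion and conclusion

For $K\ge3$, the ground state energy near the threshold is a staircase whose $j$-th step has length $(\log(N/j))^{1+o(1)}$. This one estimate describes the first violated clauses, the critical window, and the onset of extensive energy. The logarithm comes from choosing which clause to violate among order $N$ candidates, each of which gives a delay with at most an exponential tail.

Three questions are left open.

First, we have not removed the factor $\Lambda$. It enters only through (11), where each level of the tree multiplies the number of leaves by $K-1$ without increasing the field. The one-step cavity picture [14] suggests that $\log(N/j)$ is the true order of the plateaus. At the scale $N$, the one-step interpolation bound [7, Eq. (8)] together with [8] may give another route to the lower bound in (15), with an explicit constant.

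Second, our window is centred at $M_c$. We do not prove that $M_c-\alpha_cN=O(\sqrt N)$, or that a limiting scaling function exists after the logarithmic correction.

Third, the argument does not cover the mixed $(2+p)$-SAT model with $p<1$. Removing a variable there creates unit clauses, and the factor $\beta$ of Section III.B is lost. It would be interesting to know whether plateaus of logarithmic length appear as soon as the threshold leaves the line $\alpha=1/(1-p)$.

## Appendix: Counting the trees

We prove Lemma 6.

*Sizes.* Let $n_r$ be the number of variables of level $r$, and put $m_r=n_rd_r$. Then
$$m_1=s,\qquad m_{r-1}=(K-1)d_{r-1}m_r ,$$
so $\sum_rm_r\le2s$. A frame has $v=\sum_rn_r\le s$ variables and $f=1+\sum_{r\ge2}m_r$ clauses, with $v=(K-1)f+1$. Including its leaves, a realized frame uses at most $3s$ arrivals. The condition on the degrees gives
$$\sum_rn_r\log(d_r!)\le s\log d_1+\sum_{r\ge2}m_rd_{r-1}\le s(1+\log d_1). \tag{A1}$$

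*Disjointness.* Each variable of a realized frame has exactly one positive occurrence up to time $U$. The clause containing that occurrence is either the root, or has a unique negative literal, which identifies the parent variable. So any variable of the frame determines the root. The root determines the frame, by following negative occurrences downwards. Two realized frames with a common variable therefore coincide.

*Mean.* Dividing the number of placements by the number of symmetries of the tree, there are at least
$$(N/2)^v\,(K!)^{-f}\prod_{r\ge2}(d_r!)^{-n_r}$$
frames. For a given frame, the relevant Poisson means are bounded as follows.

- Each of its clauses arrives at least $cN^{1-K}$ times on average before time $N/2$.
- At each variable of level $1$, the mean number of admissible leaf clauses before time $N/2$ is at least $c$.
- The mean number of arrivals up to time $U$ that meet the frame is at most $KAv$.

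The frame is therefore realized with probability at least
$$\big(cN^{1-K}\big)^f\Big(\frac{c^{d_1}}{d_1!}\Big)^{n_1}e^{-KAv}.$$
In the product of the last two displays, the power of $N$ is $v-(K-1)f=1$. By (A1), the other factors are together at least $e^{-C_*s}$, with $C_*$ depending only on $K$ and $d_1$.

*Variance.* By disjointness, one additional arrival destroys at most $K$ realized frames and creates at most $K$. The square of the change in $\mathcal N$ is thus at most $K$ times the number of frames destroyed or created.

Integrate over the additional arrival. The expected number destroyed is at most $KAv\,\mathbb E\mathcal N$. A created frame must use the new arrival, so by the Mecke formula the expected number created is at most $3s\,\mathbb E\mathcal N$. The Poincaré inequality now gives $\operatorname{Var}\mathcal N\le Cs\,\mathbb E\mathcal N$. ∎
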